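\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}

\title{\bf Apportionment and Exact Fusion under Entropy Regularization
in Overfitted Binomial Logistic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
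This paper determines what the entropy-regularized estimator of Hayashida and Sugasawa does when it is given more components than the data contain. The components are divided among the true classes by a classical rule for apportioning parliamentary seats. Although the penalty is smooth, the components assigned to a class can then coincide exactly, so that a single overfitted fit returns the true order and estimates the parameters at the rate $\sqrt{\log n/n}$. We characterize this fusion by the positivity of explicit matrices. When one of them has a negative eigenvalue, spurious classes appear at the exact scale $(\log n/n)^{1/4}$. Fusion occurs whenever the labels are sufficiently recoverable, whereas for weakly separated classes the rounding error of the apportionment can destroy it. For binomial mixtures without covariates, we prove that rounding is the only obstruction, at every separation. As a result, counting the distinct fitted components is inconsistent for every fixed number $K\ge3$ of components, but is consistent for every identifiable mixture when $K$ grows with the sample size.
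\end{abstract}

\section{Introduction}

The order of a finite mixture is rarely known, and it is common to fit more components than are needed. The surplus slows parameter estimation from the rate $n^{-1/2}$ to $n^{-1/4}$ \citep{chen1995}; see \citet{heinrich2018} for minimax rates and \citet{le2026} for recent limit theory. What happens to the surplus depends on the regularization. A Dirichlet prior empties or duplicates components according to its hyperparameter \citep{rousseau2011}. Penalties with a kink at zero, applied to differences between components, can make them exactly equal and thereby select the order \citep{chen2008,manole2021}.

For binomial logistic mixtures, \citet{hs2026} showed that a second class can be detectable while its labels are unrecoverable. To moderate overconfident labels, they proposed adding $\alpha_n=\sqrt{\log n/n}$ times the posterior entropy to the log-likelihood. They proved that this entropy-regularized (ER) estimator stays within $O_p(\alpha_n)$ of the maximum likelihood estimator when two components are fitted to two classes, and they select the order by a separate criterion. We ask what ER does with surplus components. The answer is not obvious, because the penalty works in two directions: it rewards using every component, and it also rewards making the components indistinguishable.

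Coincident components are familiar in deterministic annealing, where copies of a center separate at critical temperatures and the solution depends on their multiplicities \citep{rose1998,ueda1998}. \citet{serov2026} study the related effect of a misspecified variance in Gaussian mixtures. ER corresponds, to first order, to the temperature $1+\alpha_n$. Temperature one is critical for all true classes at once, since under a correct model splitting any of them leaves the expected log-likelihood unchanged to second order. The regularization bias then matters as much as the direct effect of the penalty, and it couples the classes.

We first show that the components are allocated by the apportionment rule of \citet{theil1977}. We then give a criterion for the copies of each class to fuse, including the limiting probability of fusion at the critical scale $\alpha_n\asymp n^{-1/2}$. The criterion holds when the posterior entropy is small. It fails when two classes are close and the better represented one has several copies. Our main result is that, without covariates, it holds at every separation under proportional allocation. Since the allocation becomes proportional as components are added, enough overfitting makes ER a consistent order selector.

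The proofs adapt several earlier ideas. Our empirical potential is an entropic version of the gradient function of \citet{lindsay1983}. Its limit is analogous to the vanishing-derivative precertificate of sparse deconvolution \citep{duval2015}, whose behavior at colliding atoms was studied by \citet{denoyelle2017}. \citet{schiebinger2018} used zero counting to remove separation conditions in that setting.

Section~\ref{sec:model} describes the model and the allocation, Section~\ref{sec:fusion} studies fusion, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material.

\section{Overfitted Fits and Apportionment}\label{sec:model}

\subsection{Model and notation}

Let $\psi(t)=1/(1+e^{-t})$, and let $f_\beta(y|x)$ be the mass function of $\Bin(m,\psi(x^\top\beta))$, $\beta\in\R^p$. We observe $n$ independent copies of $(X,Y)$, where $Y$ has conditional mass function $f_*=\sum_{j=1}^{K_0}\pi_jf_{\beta_j}$. The label $Z$ has distribution $\pi$ and is independent of $X$. We write $P$ for expectation under the true law, $P_n$ for the sample average, and $P_\beta$ for expectation when $Y$ follows $f_\beta$.

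The true responsibilities are $r_j=\pi_jf_{\beta_j}/f_*$, and the label information in an observation is $\iota=\sum_jr_j\log(r_j/\pi_j)$. With $H$ the Shannon entropy, the posterior entropy and the recoverability of \citet{hs2026} are
\[
E_m=PH(r),\qquad R_m^*=P\iota=H(\pi)-E_m .
\]
A fit with $K$ components is $\theta=(w_k,\gamma_k)_{k\le K}$, with $w$ in the closed simplex and $\gamma_k\in\cB$. Put $f_\theta=\sum_kw_kf_{\gamma_k}$ and $r^\theta_k=w_kf_{\gamma_k}/f_\theta$. The ER estimator $\wh\theta$ is any measurable global maximizer of
\begin{equation}\label{eq:Q}
Q(\theta)=P_n\log f_\theta+\alpha_nP_nH(r^\theta).
\end{equation}
The following conditions are in force throughout.
\begin{itemize}
\item[(C1)] Either $X=1$, or $X=(1,\tilde X^\top)^\top$, where $\tilde X$ has a Lebesgue density and $\E e^{t|X|}<\infty$ for all $t$.
\item[(C2)] The $\beta_j$ are distinct interior points of a closed ball $\cB$, all $\pi_j$ are positive, and $m\ge2K_0$.
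\item[(C3)] Either $K>K_0$ is fixed or $K=K_n\to\infty$. Moreover, $K\alpha_n\to0$ and $\liminf\sqrt n\,\alpha_n>0$.
\end{itemize}
The true parameter and $m$ do not depend on $n$. Without covariates, $m\ge2K_0$ is exactly the condition for the truth to be identifiable among all mixing distributions. No relation between $m$ and $K$ is required.

\subsection{Allocation of the surplus components}

Let $C_j$ contain the indices $k$ for which $\beta_j$ is the true coefficient nearest to $\wh\gamma_k$, with ties broken arbitrarily. Define
\[
\wh N_j=|C_j|,\quad \wh\pi_j=\sum_{k\in C_j}\wh w_k,\quad
\wh\beta_j=\sum_{k\in C_j}\frac{\wh w_k}{\wh\pi_j}\wh\gamma_k,\quad
v_n=\sum_j\sum_{k\in C_j}\wh w_k|\wh\gamma_k-\wh\beta_j|^2 .
\]
An \emph{allocation} is a vector $N$ of $K_0$ positive integers with sum $K$. It is \emph{optimal} if it maximizes $\sum_j\pi_j\log N_j$.

\begin{theorem}[Apportionment]\label{thm:seats}
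If $K$ is fixed, $\wh N$ is an optimal allocation with probability tending to one. If $K\to\infty$, then $\wh N/K\to_p\pi$. In both cases, for every $j$,
\[
\max_{k\in C_j}\bigl\{|\wh\gamma_k-\beta_j|+|\wh N_j\wh w_k-\pi_j|\bigr\}\to_p0,\qquad
|\wh\pi_j-\pi_j|+|\wh\beta_j-\beta_j|+v_n=O_p(\alpha_n).
\]
\end{theorem}

An optimal allocation is obtained by giving one component to every class, and each further component to the class with the largest $\pi_j\log(1+1/N_j)$. This is the Theil--Schrage rule. For example, five components fitted to $\pi=(0.7,0.3)$ are divided as $(3,2)$, with limiting weights $7/30$ and $3/20$.

We call $\kappa$ a \emph{limiting share} if $K$ is fixed and $\kappa=N/K$ for an optimal $N$, or if $K\to\infty$ and $\kappa=\pi$. In the first case, class $j$ is \emph{duplicated} if $N_j\ge2$. In the second case every class is duplicated.

\section{Exact Fusion}\label{sec:fusion}

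\subsection{A criterion for fusion}

Let $\wh K$ be the number of distinct vectors among $\wh\gamma_1,\dots,\wh\gamma_K$. We say that the fit \emph{fuses} if $\wh K=K_0$. Put $L_\beta=f_\beta/f_*$, and let $\cH$ be the linear span of the functions $L_{\beta_j}$ and the entries of $\nabla L_{\beta_j}$, $j\le K_0$. This is the space spanned by the constants and the scores of the $K_0$-component model.

\begin{definition}[Fusion matrices]\label{def:M}
For a positive probability vector $\kappa$, let
\[
\Psi_\kappa(\beta)=\KL(P_\beta\|P)-P_\beta\iota+P_\beta\phi ,
\]
where $\phi$ is the unique element of $\cH$ for which
\begin{equation}\label{eq:interp}
\Psi_\kappa(\beta_j)=\log(\kappa_j/\pi_j),\qquad \nabla\Psi_\kappa(\beta_j)=0\qquad(j\le K_0).
\end{equation}
The fusion matrix of class $j$ is $M_j(\kappa)=\nabla^2\Psi_\kappa(\beta_j)$.
\end{definition}

The conditions \eqref{eq:interp} form a nonsingular system of $K_0(p+1)$ linear equations, and $M_j$ is continuous in $\kappa$ and in the true parameter. Let $S_j$ be the entrywise residual of $\nabla^2L_{\beta_j}$ after projection on $\cH$ in $L^2(P)$. Let $(W_j)_j$ be centered Gaussian matrices with the joint covariance of $(S_j)_j$.

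\begin{theorem}[Fusion or splitting]\label{thm:criterion}\leavevmode
\begin{enumerate}
\item Suppose $\sqrt n\,\alpha_n\to\infty$ and, for every limiting share, $M_j(\kappa)\succ0$ for all duplicated $j$. Then $\Pr(\wh K=K_0)\to1$, and $\max_{k\in C_j}|\wh\gamma_k-\beta_j|=O_p(\alpha_n)$ for all $j$.
\item Suppose $\sqrt n\,\alpha_n\to\infty$ and, for every limiting share, $M_j(\kappa)$ has a negative eigenvalue for some duplicated $j$. Then $\Pr(\wh K>K_0)\to1$, and both $v_n/\alpha_n$ and $\alpha_n/v_n$ are bounded in probability.
\item Suppose $\sqrt n\,\alpha_n\to c\in(0,\infty)$ and the limiting share is unique. Then
\[
\Pr(\wh K=K_0)\to\Pr\{W_j\prec cM_j(\kappa)\text{ for all duplicated }j\}<1 .
\]
\end{enumerate}
\end{theorem}

The choice $\alpha_n=\sqrt{\log n/n}$, which was made for a different purpose, thus lies just above the critical scale for fusion. With this choice the component error is $O_p(\sqrt{\log n/n})$ in the first case. In the second case the root mean squared component error has exact order $(\log n/n)^{1/4}$. It remains to decide which case occurs.

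\subsection{Recoverable labels}

Let $I_j=m\E[\psi'(X^\top\beta_j)XX^\top]$ be the Fisher information within class $j$.

\begin{theorem}[Recoverability implies fusion]\label{thm:recoverable}
For each $\varepsilon>0$ there is $c_0>0$, depending only on $\varepsilon$, $\cB$ and the law of $X$, with the following property. If $\min_j\pi_j\ge\varepsilon$ and $R_m^*\ge H(\pi)-c_0$, then $M_j(\kappa)\succeq I_j/2$ for every $j$ and every limiting share.
\end{theorem}

The constant does not depend on $m$ or $K$. The hypothesis always holds for $K_0=1$. It also holds for any given mixture once $m$ is large, because the class probabilities $\psi(X^\top\beta_j)$ are almost surely distinct and hence $E_m\to0$.

\subsection{Weakly separated classes}\label{sec:gap}

Now let two classes be close. Fix $\pi$, a direction $e$ with $\E(X^\top e)^2=1$, and distinct interior points $\beta_0,\beta_3,\dots,\beta_{K_0}$ of $\cB$. Set
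\[
\Delta=\rho e,\quad \beta_1=\beta_0+\frac{\pi_2\Delta}{\pi_1+\pi_2},\quad
\beta_2=\beta_1-\Delta,\quad \eta=\log\frac{\kappa_1/\pi_1}{\kappa_2/\pi_2}.
\]
Thus $\eta>0$ means that class 1 has more components per unit of population than class 2.

\begin{theorem}[Expansion of the fusion matrices]\label{thm:gap}
For fixed $\kappa$, as $\rho\to0$,
\[
\Delta^\top M_1(\kappa)\Delta=-6\eta+O(\rho),\qquad \Delta^\top M_2(\kappa)\Delta=6\eta+O(\rho).
\]
If $K_0=2$ and $X=1$, then, with $\omega=\psi'(\beta_0)$ and uniformly in $\kappa$,
\[
\rho^2M_j(\kappa)=(-1)^j6\eta\{1+O(\rho)\}+\frac{m\omega(1-3\omega)}{6}\rho^4\{1+o(1)\}.
\]
\end{theorem}

If the better represented of two close classes is duplicated, the fit therefore does not fuse. Intuitively, the penalty favors equal weights, so a copy with too little weight moves toward the other class to acquire more. For two duplicated classes without covariates, the largest imbalance compatible with fusion obeys the quartic law
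\[
|\eta|=\frac{m\omega(1-3\omega)}{36}\rho^4\{1+o(1)\}.
\]
In the $(\pi_1,\rho)$-plane, the fusion region thus narrows to cusps at the weights $N_1/K$.

\subsection{Fusion at every separation}

Theorems~\ref{thm:recoverable} and~\ref{thm:gap} concern the two extremes of recoverability. The next result covers all separations and any number of classes.

\begin{theorem}[Proportional allocation]\label{thm:universal}
Suppose that $X=1$, or more generally that all true slopes are zero. Then $M_j(\pi)\succ0$ for every $j$.
\end{theorem}

\begin{corollary}[Order selection by overfitting]\label{cor:order}
Let $X=1$ and $\alpha_n=\sqrt{\log n/n}$.
\begin{enumerate}
\item If $K_n\to\infty$ and $K_n=o(\sqrt{n/\log n})$, then $\Pr(\wh K=K_0)\to1$ for every mixture satisfying (C2). The distinct fitted coefficients and their total weights have error $O_p(\sqrt{\log n/n})$.
\item For every fixed $K\ge3$ and $m\ge4$, there is a nonempty open set of two-class mixtures for which $\Pr(\wh K>2)\to1$.
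\end{enumerate}
\end{corollary}

The restriction on the slopes in Theorem~\ref{thm:universal} cannot be removed.

\begin{proposition}[An obstruction caused by covariates]\label{prop:example}
Let $X=(1,U,U^2U')^\top$, with $U,U'$ independent and uniform on $[-1,1]$. In the setting of Section~\ref{sec:gap}, take $K_0=2$, $\pi=(1/2,1/2)$, $\beta_0=0$ and $e\propto(0,1,0)^\top$. Then the last diagonal entry of $M_j(\pi)$ tends to $-m/315$ as $\rho\to0$.
\end{proposition}

\section{Concluding Remarks}\label{sec:end}

The identity $E_m=H(\pi)-R_m^*$, applied to the fitted model, explains the two effects of the penalty. Duplicating a class does not change its recoverability, so the entropy of the weights decides the allocation. The recoverability term resists separation of the copies. The two effects compete when the allocation is not proportional, and weak separation amplifies the conflict.

Our results concern the global maximizer of \eqref{eq:Q}, which an EM algorithm need not find. They are pointwise in the true parameter, as a nearly parametric rate must be \citep{heinrich2018}. In particular, Section~\ref{sec:gap} treats small fixed separations, not sequences that drift with $n$. We have not treated the boundary case in which the smallest eigenvalue of the fusion matrices is zero. It also remains to describe the covariate distributions for which proportional allocation always gives fusion.

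\begin{thebibliography}{99}\small
\bibitem[Chen(1995)]{chen1995} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 221--233.
\bibitem[Chen and Khalili(2008)]{chen2008} Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. \emph{J. Amer. Statist. Assoc.} 103, 1674--1683.
\bibitem[Denoyelle et al.(2017)]{denoyelle2017} Denoyelle, Q., Duval, V. and Peyr\'e, G. (2017). Support recovery for sparse super-resolution of positive measures. \emph{J. Fourier Anal. Appl.} 23, 1153--1194.
\bibitem[Duval and Peyr\'e(2015)]{duval2015} Duval, V. and Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15, 1315--1355.
\bibitem[Hayashida and Sugasawa(2026)]{hs2026} Hayashida, Y. and Sugasawa, S. (2026). Information gap and feasibility-aware inference in binomial logistic mixtures. arXiv:2606.15665.
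\bibitem[Heinrich and Kahn(2018)]{heinrich2018} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\bibitem[Le et al.(2026)]{le2026} Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
\bibitem[Lindsay(1983)]{lindsay1983} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
\bibitem[Manole and Khalili(2021)]{manole2021} Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. \emph{Ann. Statist.} 49, 3043--3069.
\bibitem[Rose(1998)]{rose1998} Rose, K. (1998). Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proc. IEEE} 86, 2210--2239.
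\bibitem[Rousseau and Mengersen(2011)]{rousseau2011} Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 689--710.
\bibitem[Schiebinger et al.(2018)]{schiebinger2018} Schiebinger, G., Robeva, E. and Recht, B. (2018). Superresolution without separation. \emph{Inf. Inference} 7, 1--30.
\bibitem[Serov et al.(2026)]{serov2026} Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
\bibitem[Theil and Schrage(1977)]{theil1977} Theil, H. and Schrage, L. (1977). The apportionment problem and the European Parliament. \emph{Eur. Econ. Rev.} 9, 247--263.
\bibitem[Ueda and Nakano(1998)]{ueda1998} Ueda, N. and Nakano, R. (1998). Deterministic annealing EM algorithm. \emph{Neural Networks} 11, 271--282.
\bibitem[Zhang and Volgushev(2025)]{zhang2025} Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
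\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Notation and auxiliary lemmas}

We write $\alpha=\alpha_n$, so that $n^{-1/2}=O(\alpha)$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $K$. The letter $B$ denotes an envelope $Ce^{C|x|}\ge1$, which may also change and has all moments. The functions $f_\beta$ and $1/f_\beta$, and their derivatives of any fixed order, are bounded by $B$ on $\cB$.

Let $g_\gamma$ be a family indexed by $\cB$ or $\cB^2$, each of whose derivatives has such an envelope. Every squared Sobolev norm of $\gamma\mapsto(P_n-P)g_\gamma$ has expectation $O(1/n)$. Sobolev embedding therefore gives, for every $s$,
\begin{equation}\label{eq:unif}
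\|(P_n-P)g_\cdot\|_{C^s}=O_p(n^{-1/2}).
\end{equation}
We use this in particular for $\zeta_n(\beta)=(P_n-P)L_\beta$.

\begin{lemma}[Linear independence]\label{lem:indep}
If $b_1,\dots,b_s$ are distinct and $\sum_j(d_j+1)\le m+1$, then the partial derivatives of $f_\beta$ of orders $0,\dots,d_j$ at $b_j$, $j\le s$, are linearly independent as functions of $(X,Y)$.
\end{lemma}

\begin{proof}
Write $f_\beta(y|x)=F_y(x^\top\beta)$. A linear relation reads $\sum_j\sum_{i\le d_j}A_{ji}(x)F_y^{(i)}(x^\top b_j)=0$ for all $y$ and almost all $x$, where $A_{ji}$ is a homogeneous polynomial of degree $i$. The $F_y$ span the polynomials of degree at most $m$ in $\psi$, and the numbers $X^\top b_j$ are almost surely distinct. Hermite interpolation gives $A_{ji}(X)=0$ almost surely. By (C1), $A_{ji}=0$.
\end{proof}

For a function $\zeta$ on $\cB$, let $J\zeta=(\zeta(\beta_j),\nabla\zeta(\beta_j))_{j\le K_0}$. The entries of $T=JL_\cdot$ span $\cH$, and $J(P_\cdot g)=P[Tg]$. By Lemma~\ref{lem:indep}, $\Gamma=P[TT^\top]$ is invertible, which justifies Definition~\ref{def:M}. Define
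\[
(\mathcal I\zeta)(\beta)=P_\beta[T^\top\Gamma^{-1}J\zeta],\qquad
\cD_j\zeta=\nabla^2(\zeta-\mathcal I\zeta)(\beta_j).
\]
Then $J\mathcal I\zeta=J\zeta$, and the projection formula gives $\cD_jL_\cdot=S_j$. Since $1\in\cH$, we have $PS_j=0$. Consequently
\begin{equation}\label{eq:D}
\cD_j(P_\cdot g)=P[S_jg],\qquad \cD_j\zeta_n=P_nS_j .
\end{equation}

Let $G_*=\sum_j\pi_j\delta_{\beta_j}$ and $\dist(\beta)=\min_j|\beta-\beta_j|$. For a probability measure $G$ on $\cB$, put
\[
s_G=\int L_\beta\,d(G-G_*),\qquad d(G)=\sup_{\|\zeta\|_{C^2}\le1}\Bigl|\int\zeta\,d(G-G_*)\Bigr| .
\]
Thus $1+s_G$ is the likelihood ratio of the mixture, and $|s_G|\le B\,d(G)$. The next proof uses a squared polynomial vanishing at the true atoms, as in \citet{zhang2025}.

\begin{lemma}[Likelihood bound]\label{lem:lik}
Uniformly in $G$, we have $\int\dist^2dG\le Cd(G)$ and
\[
P_n\log(1+s_G)\le O_p(n^{-1/2})\,d(G)-\{c-o_p(1)\}\,d(G)^2 .
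\]
\end{lemma}

\begin{proof}
The polynomial $q\mapsto\prod_j\{q-\psi(x^\top\beta_j)\}^2$ has degree at most $m$ and bounded coefficients. It is therefore the $\Bin(m,q)$ mean of $g_0(x,\cdot)$ for a bounded function $g_0$. The function $P_\beta g_0$ vanishes only at the $\beta_j$, where its Hessian is positive definite. Hence $P_\beta g_0\ge c\dist(\beta)^2$, and
\[
c\int\dist^2dG\le P[g_0s_G]\le CP|s_G|\le Cd(G).
\]
By Lemma~\ref{lem:indep}, $g\mapsto P[Tg]$ maps the bounded functions onto $\R^{K_0(p+1)}$. If $\|\zeta\|_{C^2}\le1$, there is thus $g$ with $|g|\le C$ and $J(P_\cdot g)=J\zeta$, so that $|\zeta-P_\cdot g|\le C\dist^2$. Integrating against $G-G_*$ gives $d(G)\le CP|s_G|$.

Fix $B\ge\sup_\beta L_\beta$. Then $\log(1+s_G)\le s_G-s_G^2/(2B)$. We have $P_ns_G=\int\zeta_n\,d(G-G_*)=O_p(n^{-1/2})d(G)$. Applying \eqref{eq:unif} to $L_\beta L_\gamma/B$ gives $(P_n-P)[s_G^2/B]=o_p(1)d(G)^2$. Finally, $P[s_G^2/B]\ge(P|s_G|)^2/PB\ge c\,d(G)^2$.
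\end{proof}

\section{Proof of Theorem~\ref{thm:seats}}

Let $\wh G=\sum_k\wh w_k\delta_{\wh\gamma_k}$. Abbreviate $d=d(\wh G)$, $s=s_{\wh G}$, $\wh f=f_{\wh\theta}$, $\wh r=r^{\wh\theta}$ and $\wh\kappa=\wh N/K$. For an allocation $N$, let $\theta^N$ be the true parameter with class $j$ divided into $N_j$ equal copies. Its density is $f_*$, and its posterior entropy is $H(r)+\sum_jr_j\log N_j$.

\medskip\noindent\emph{Step 1 (allocation).}
Entropies lie in $[0,\log K]$, so $Q(\wh\theta)\ge Q(\theta^N)$ implies $P_n\log(1+s)\ge-\alpha\log K$. Lemma~\ref{lem:lik} gives $d^2=O_p(\alpha\log K)$, and hence $d\log K=o_p(1)$.

Multiply a function $\zeta$ by a smooth cutoff that equals one near $\beta_j$ and is supported in its Voronoi cell. The product differs from the restriction of $\zeta$ to the cell by at most $C\|\zeta\|_\infty\dist^2$. Therefore
\begin{equation}\label{eq:cell}
\Bigl|\sum_{k\in C_j}\wh w_k\zeta(\wh\gamma_k)-\pi_j\zeta(\beta_j)\Bigr|\le C\|\zeta\|_{C^2}\,d .
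\end{equation}
In particular, with probability tending to one, $\wh\pi_j\ge\pi_j/2$ for all $j$. We work on this event. The grouped responsibilities $\bar r_j=\sum_{k\in C_j}\wh r_k$ then satisfy $\bar r_j\ge1/B$ and $|\bar r_j-r_j|\le Bd$. By the chain rule for entropy,
\[
\delta:=H(\bar r)+\sum_j\bar r_j\log\wh N_j-H(\wh r)\ge0 .
\]
Since $\sum_j(\bar r_j-r_j)=0$, it follows that
\begin{equation}\label{eq:entropy}
\Bigl|H(\wh r)+\delta-H(r)-\sum_jr_j\log\wh N_j\Bigr|\le Bd\bigl(1+\max_j|\log\wh\kappa_j|\bigr).
\end{equation}
Lemma~\ref{lem:lik} also gives $P_n\log(1+s)\le O_p(1/n)=o_p(\alpha)$. Compare $\wh\theta$ with $\theta^N$ for an optimal $N$, using \eqref{eq:entropy} and $(P_nr_j-\pi_j)\log K=o_p(1)$. This yields
\[
\sum_j\pi_j\log(N_j/\wh N_j)+P_n\delta\le o_p(1).
\]
Both terms are nonnegative, so both are $o_p(1)$. For fixed $K$ there are finitely many allocations, and the first assertion follows. If $K\to\infty$, then $\KL(\pi\|N/K)\to0$, and hence $\KL(\pi\|\wh\kappa)\to_p0$.

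\medskip\noindent\emph{Step 2 (rate).}
In either case $\max_j|\log\wh\kappa_j|=O_p(1)$. Comparison with $\theta^{\wh N}$ and \eqref{eq:entropy} now give $P_n\log(1+s)\ge-O_p(\alpha)d$. Thus $d=O_p(\alpha)$ by Lemma~\ref{lem:lik}. The rates in the theorem follow from \eqref{eq:cell} and $v_n\le\int\dist^2d\wh G$.

We also need
\begin{equation}\label{eq:delta}
P_n[B\delta]=o_p(1)\quad\text{for every envelope }B.
\end{equation}
Let $D=\log K-H(\wh r)=\sum_k\wh r_k\log(K\wh r_k)$. Jensen's inequality gives $\delta\le D$, and \eqref{eq:entropy} gives $P_nD=O_p(1)$. Put $\Lambda=\sum_k\wh w_k\log^+(K\wh w_k)$. Since $1/B\le\wh r_k/\wh w_k\le B$ whenever $\wh w_k>0$, and $t\log t\ge-1$, we have $D\le B(\Lambda+1)$ and $\Lambda\le B(D+1)$. Dividing the second bound by $B$ and averaging shows that $\Lambda=O_p(1)$. The first then gives $\delta\le O_p(1)B$. Now \eqref{eq:delta} follows from $(P_n[B\delta])^2\le P_n\delta\cdot P_n[B^2\delta]$.

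\medskip\noindent\emph{Step 3 (a common potential).}
All weights are positive, since moving mass $t$ to an empty component increases $Q$ by a positive multiple of $t\log(1/t)$, up to $O(t)$. Write
\[
Q(\theta)=\alpha\log K+P_nF(f_\theta,g_\theta),\qquad
F(f,g)=(1+\alpha)\log f-\alpha g/f,
\]
where $g_\theta=\sum_kw_kf_{\gamma_k}\log(Kw_kf_{\gamma_k})$. Linearizing $F$ at $\wh\theta$ replaces $Q$, up to a constant, by $\sum_kU(w_k,\gamma_k)$, where
\begin{gather*}
U(w,\beta)=w\bigl[\{1+\alpha-\alpha\log(Kw)\}a(\beta)-\alpha b(\beta)\bigr],\\
a(\beta)=P_n\frac{f_\beta}{\wh f},\qquad
b(\beta)=P_n\Bigl[\frac{f_\beta}{\wh f}\Bigl(\log\frac{f_\beta}{\wh f}-D\Bigr)\Bigr].
\end{gather*}
Multiplying all weights by $t$ adds $\log t$ to $Q$, so the Lagrange multiplier of $\sum_kw_k=1$ is one. Thus $\partial_wU(\wh w_k,\wh\gamma_k)=1$, that is,
\begin{equation}\label{eq:weights}
-\log(K\wh w_k)=\Phi(\wh\gamma_k),\qquad \Phi=\frac{b+(1-a)/\alpha}{a}.
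\end{equation}
At an interior $\wh\gamma_k$ we also have $(1+\alpha+\alpha\Phi)\nabla a=\alpha\nabla b$. Subtracting the derivative of the identity $(1+\alpha\Phi)a-\alpha b=1$ gives $\nabla a=a\nabla\Phi$ at that point. Hence
\begin{equation}\label{eq:critical}
\nabla\wh\Psi(\wh\gamma_k)=0,\qquad \wh\Psi:=\Phi-\log a .
\end{equation}

\medskip\noindent\emph{Step 4 (expansion of the potential).}
Use $f_\beta/\wh f=L_\beta\{1-s+s^2/(1+s)\}$ and $|s|\le O_p(\alpha)B$, and apply \eqref{eq:unif} to $L_\beta L_\gamma$. In $C^3(\cB)$ we obtain
\[
a=1+\zeta_n-P_\cdot s+O_p(\alpha^2)=1+O_p(\alpha).
\]
By \eqref{eq:entropy}, $-D=-\iota+\phi_1-\delta+O_p(\alpha)B$, where $\phi_1=\sum_jr_j\log(\wh\kappa_j/\pi_j)\in\cH$. With \eqref{eq:unif} and \eqref{eq:delta}, this gives $b(\beta)=\KL(P_\beta\|P)+P_\beta(\phi_1-\iota)+o_p(1)$ in $C^3(\cB)$. Therefore $\|\Phi\|_{C^3}+\|\wh\Psi\|_{C^3}=O_p(1)$, and for some $\phi_2\in\cH$,
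\begin{equation}\label{eq:expansion}
\wh\Psi=b+\frac{1-a}{\alpha}+O_p(\alpha)
=\Psi_{\wh\kappa}+P_\cdot\Bigl(\phi_2+\frac s\alpha\Bigr)-\frac{\zeta_n}{\alpha}+o_p(1)\quad\text{in }C^3(\cB).
\end{equation}
By \eqref{eq:weights}, $\max_k|\log(K\wh w_k)|=O_p(1)$. Since $\int\dist^2d\wh G=O_p(\alpha)$, we get
\[
\max_k\dist(\wh\gamma_k)^2=O_p(K\alpha)=o_p(1).
\]
Thus \eqref{eq:critical} holds for all $k$ with probability tending to one. Moreover, $K\wh w_k=\exp\{-\wh\Psi(\beta_j)+o_p(1)\}$ uniformly in $k\in C_j$. Summing over $C_j$ proves the assertion about the weights and completes the proof. It also shows that $\wh\Psi(\beta_j)=\log(\wh\kappa_j/\pi_j)+o_p(1)$. Together with \eqref{eq:critical}, this gives
\begin{equation}\label{eq:jets}
J(\wh\Psi-\Psi_{\wh\kappa})=o_p(1),
\end{equation}
which is used below. \qed

\section{Proofs for Section~\ref{sec:fusion}}

\subsection{Proof of Theorem~\ref{thm:criterion}}

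Let $V_j=\sum_{k\in C_j}\wh w_k(\wh\gamma_k-\wh\beta_j)(\wh\gamma_k-\wh\beta_j)^\top$, so that $v_n=\sum_j\tr V_j$. Once every $C_j$ is nonempty, we have $\wh K\ge K_0$, with equality exactly when $v_n=0$. Put
\[
A_j=M_j(\wh\kappa)-\frac{P_nS_j}{\alpha},\qquad
\mu_n=\min_{j:\wh N_j\ge2}\lambda_{\min}(A_j),\qquad \sigma=\sum_j\tr(S_jV_j).
\]

\medskip\noindent\emph{Step 1 (the Hessian).}
The function $P_\beta S_j$ and its gradient vanish at every $\beta_l$. Taylor's theorem and Theorem~\ref{thm:seats} give
\[
P[S_js]=\int P_\beta S_j\,d\wh G(\beta)=\tfrac12P[S_j\sigma]+o_p(\alpha).
\]
By \eqref{eq:jets}, the Hessian of $\wh\Psi-\Psi_{\wh\kappa}$ at $\beta_j$ is $\cD_j(\wh\Psi-\Psi_{\wh\kappa})+o_p(1)$. Hence \eqref{eq:D} and \eqref{eq:expansion} yield
\begin{equation}\label{eq:hessian}
\nabla^2\wh\Psi(\beta_j)=A_j+\frac{P[S_j\sigma]}{2\alpha}+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2 (first-order condition).}
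By \eqref{eq:critical} and the definition of $\wh\beta_j$,
\[
0=\sum_{k\in C_j}\wh w_k(\wh\gamma_k-\wh\beta_j)^\top\{\nabla\wh\Psi(\wh\gamma_k)-\nabla\wh\Psi(\wh\beta_j)\}
=\tr\{\nabla^2\wh\Psi(\beta_j)V_j\}+o_p(1)\tr V_j .
\]
The remainder is proportional to $\tr V_j$, which is what permits exact fusion. Summing over $j$ and inserting \eqref{eq:hessian} gives $\sum_j\tr(A_jV_j)+P\sigma^2/(2\alpha)=o_p(1)v_n$. Since $V_j=0$ when $\wh N_j=1$,
\begin{equation}\label{eq:first}
\{\mu_n-o_p(1)\}\,v_n\le0 .
\end{equation}

\medskip\noindent\emph{Step 3 (second-order condition).}
Suppose $\wh N_j\ge2$, and let $k\ne l$ index the closest pair in $C_j$. The weights in $C_j$ are asymptotically equal, so $|\wh\gamma_k-\wh\gamma_l|^2=O_p(1)v_n$. For a unit vector $u$, move these two coefficients to $\wh\gamma_k+tu/\wh w_k$ and $\wh\gamma_l-tu/\wh w_l$.

By \eqref{eq:weights}, $|\log(\wh w_k/\wh w_l)|=O_p(1)|\wh\gamma_k-\wh\gamma_l|$. The derivatives of $f_\theta$ and $g_\theta$ at $t=0$ are therefore bounded by $O_p(1)B|\wh\gamma_k-\wh\gamma_l|$, and the Hessian of $F$ is bounded by $O_p(1)B$. By the chain rule and maximality,
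\[
0\ge\frac{d^2Q}{dt^2}\Big|_{t=0}=\sum_{i\in\{k,l\}}\wh w_i^{-2}\,u^\top\nabla_\beta^2U(\wh w_i,\wh\gamma_i)u+O_p(1)v_n .
\]
The formula for $U$, the bound $\nabla^2a=O_p(\alpha)$ and \eqref{eq:expansion} give
\[
\nabla^2_\beta U(\wh w_i,\wh\gamma_i)=-\alpha\wh w_i\{\nabla^2\wh\Psi(\beta_j)+o_p(1)\}.
\]
Thus $u^\top\nabla^2\wh\Psi(\beta_j)u\ge-O_p(1)v_n/\alpha-o_p(1)$, uniformly in $u$. Since $|P[S_j\sigma]|\le Cv_n$, equation \eqref{eq:hessian} implies
\begin{equation}\label{eq:second}
\mu_n\ge-O_p(1)\,v_n/\alpha-o_p(1).
\end{equation}

\medskip\noindent\emph{Step 4 (conclusion).}
If $\sqrt n\,\alpha\to\infty$, then $A_j=M_j(\wh\kappa)+o_p(1)$. In part 1, $\mu_n\ge c$ with probability tending to one, and \eqref{eq:first} forces $v_n=0$. In part 2, $\mu_n\le-c$ with probability tending to one, and \eqref{eq:second} gives $\alpha/v_n=O_p(1)$. The other bounds come from Theorem~\ref{thm:seats}.

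For part 3, \eqref{eq:first} and \eqref{eq:second} give, for every $\epsilon>0$,
\[
\Pr(\mu_n>\epsilon)-o(1)\le\Pr(v_n=0)\le\Pr(\mu_n>-\epsilon)+o(1).
\]
By the central limit theorem, $\mu_n$ converges in distribution to the minimum of $\lambda_{\min}\{M_j(\kappa)-W_j/c\}$ over the duplicated classes, where $c=\lim\sqrt n\,\alpha$. Apply Lemma~\ref{lem:indep} with order two at $\beta_j$ and order one at the other atoms. It shows that each $W_j$ has a positive density on the symmetric matrices. The limit therefore has no atom at zero and is negative with positive probability. \qed

\subsection{Proof of Theorem~\ref{thm:recoverable}}

Here constants depend only on $\varepsilon$, $\cB$ and the law of $X$. Note that $K_0\le1/\varepsilon$. Comparing an optimal allocation with a nearly equal one gives $\pi_j\log\kappa_j\ge\sum_l\pi_l\log\kappa_l\ge-\log(2K_0)$. Thus $|\log\kappa_j|\le C$ for every limiting share.

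Let $g_j=\log(r_j/\kappa_j)-\sum_lr_l\log(r_l/\kappa_l)$. Since $L_{\beta_j}=r_j/\pi_j$, there is $\phi\in\cH$ such that, for every $j$,
\begin{equation}\label{eq:local}
\Psi_\kappa(\beta)=\log(\kappa_j/\pi_j)+\KL(P_\beta\|P_{\beta_j})+P_\beta(g_j+\phi).
\end{equation}
Write $\phi=\sum_jr_j\phi_j=\E[\phi_Z|X,Y]$, where $\phi_j$ is an affine function of the score $\{Y-m\psi(X^\top\beta_j)\}X$. By \eqref{eq:interp}, $g_j+\phi$ is orthogonal under $P_{\beta_j}$ to all such functions. Hence
\begin{equation}\label{eq:energy}
P\phi^2=\E[\phi\,\phi_Z]=-\E[g_Z\phi_Z].
\end{equation}
Under $P_{\beta_j}$, the score divided by $\sqrt m$ has mean zero, covariance bounded below and fourth moment bounded above, uniformly in $m$. Thus $P_{\beta_j}\phi_j^4\le C(P_{\beta_j}\phi_j^2)^2$. Also $P_{\beta_j}(1-r_j)\le P_{\beta_j}(-\log r_j)\le E_m/\varepsilon$. The Cauchy--Schwarz inequality gives
\[
\E\phi_Z^2-P\phi^2=P\sum_{j<l}r_jr_l(\phi_j-\phi_l)^2
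\le2\sum_j\pi_jP_{\beta_j}[(1-r_j)\phi_j^2]\le CE_m^{1/2}\,\E\phi_Z^2 .
\]
For small $E_m$ we obtain $\E\phi_Z^2\le2P\phi^2$, and then $P\phi^2\le2\E g_Z^2$ by \eqref{eq:energy}.

Next, $\E g_Z^2=\E\Var\{\log(r_Z/\kappa_Z)|X,Y\}$. We have $\Var(\log\kappa_Z|X,Y)\le C\sum_jr_j(1-r_j)\le CH(r)$. Because $t|\log t|^3$ is bounded on $[0,1]$,
\[
\E\log^2r_Z\le(\E|\log r_Z|)^{1/2}(\E|\log r_Z|^3)^{1/2}\le CE_m^{1/2}.
\]
Hence $\E g_Z^2+P\phi^2\le CE_m^{1/2}$. Differentiating \eqref{eq:local} twice gives
\[
M_j(\kappa)-I_j=P_{\beta_j}\Bigl[\frac{\nabla^2f_{\beta_j}}{f_{\beta_j}}(g_j+\phi)\Bigr].
\]
The first factor has $L^2(P_{\beta_j})$ norm at most $Cm$, so $\|M_j(\kappa)-I_j\|\le CmE_m^{1/4}$. Since $\lambda_{\min}(I_j)\ge cm$ and $E_m=H(\pi)-R_m^*$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:confluence}

We first put the interpolation conditions in a form that has a limit. Write $\beta_j=\beta_0+t_je$ for $j=1,2$. Replace the entries of $J\zeta$ belonging to these two points by the following divided differences along the line $\beta_0+te$:
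\begin{itemize}
\item those of $\zeta$ at $[t_1]$, $[t_1,t_1]$, $[t_1,t_1,t_2]$ and $[t_1,t_1,t_2,t_2]$;
\item those of $\partial_u\zeta$ at $[t_1]$ and $[t_1,t_2]$, for $u$ in a basis of $e^\perp$.
\end{itemize}
The resulting operator $J_\rho$ is an invertible linear transform of $J$. As $\rho\to0$, it converges to an operator $J_0$ whose new entries are $\partial_e^i\zeta(\beta_0)/i!$ for $i\le3$ and $\partial_e^i\partial_u\zeta(\beta_0)$ for $i\le1$. The entries of $T_\rho=J_\rho L_\cdot$ form a basis of $\cH$. By dominated convergence, their Gram matrix converges to that of their limit $T_0$. This limit is invertible by Lemma~\ref{lem:indep}, since $4+2(K_0-2)\le m+1$.

The function $\KL(P_\beta\|P)-P_\beta\iota$ converges in $C^4(\cB)$, and the values of $J_\rho\Psi_\kappa$ prescribed by \eqref{eq:interp} are $O(\rho^{-3})$. The coefficients of $\phi$ in the basis $T_\rho$ are thus $O(\rho^{-3})$, and so is $\|\Psi_\kappa\|_{C^4}$. Consequently $\xi(t)=\Psi_\kappa(\beta_1-t\Delta)$ satisfies $\xi''''=O(\rho)$ on $[0,1]$. Also $\xi'(0)=\xi'(1)=0$ and $\xi(0)-\xi(1)=\eta$. Hermite's formula reads
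\[
\xi(t)=\xi(0)-\eta(3t^2-2t^3)+t^2(1-t)^2\,\xi[0,0,1,1,t].
\]
Hence, for some $t',t''\in[0,1]$,
\begin{equation}\label{eq:hermite}
\xi''(0)=-6\eta+\xi''''(t')/12,\qquad \xi''(1)=6\eta+\xi''''(t'')/12 ,
\end{equation}
which proves the first assertion.

Now let $K_0=2$. Then $f_*\to f_{\beta_0}$ and $\iota\to0$. For $\kappa=\pi$ the prescribed values are zero, so the coefficients of $\phi$ converge, and
\begin{equation}\label{eq:limit}
\Psi_\pi\to\Psi_0:=\KL(P_\cdot\|P_{\beta_0})+P_\cdot\phi_0\quad\text{in }C^4(\cB),\qquad J_0\Psi_0=0,
\end{equation}
where $\phi_0$ lies in the span of $T_0$.

If $X=1$, this span consists of the cubic polynomials in $y$. In the variable $q=\psi(\beta)$, the function $\Psi_0$ is then $-mh(q)$ plus a cubic, where $h$ is the binary entropy. Its fourth derivative at $\psi(\beta_0)$ is $2m(1-3\omega)/\omega^3$. Apply Hermite's formula to $\Psi_\pi$ in this variable, in which the two atoms are at distance $\omega\rho\{1+o(1)\}$. Converting back to $\beta$ gives
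\[
M_j(\pi)=\omega^2\,\frac{(\omega\rho)^2}{12}\,\frac{2m(1-3\omega)}{\omega^3}\{1+o(1)\}
=\frac{m\omega(1-3\omega)}6\rho^2\{1+o(1)\}.
\]
Finally, linearity gives $\Psi_\kappa=\Psi_\pi+\log(\kappa_2/\pi_2)+\eta\chi$. Here $\chi=P_\cdot\phi$ for the element $\phi\in\cH$ that gives values $1,0$ and zero derivatives at $\beta_1,\beta_2$. It does not depend on $\kappa$. The argument for \eqref{eq:hermite} gives $\rho^2\chi''(\beta_j)=(-1)^j6+O(\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

First let $X=1$. We use the variable $q=\psi(\beta)\in(0,1)$, with atoms $q_j$ and odds $o_j=q_j/(1-q_j)$, and take derivatives in $q$. This does not change the sign of a second derivative at a critical point.

\medskip\noindent\emph{Step 1 (reduction to the binary entropy).}
The space $\cH$ consists of the functions $\sum_jr_j(y)(a_j+b_jy)$. We have
\[
\KL(P_q\|P)-P_q\iota=P_q\Bigl[\log f_q-\sum_jr_j\log f_{q_j}\Bigr].
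\]
The binomial coefficients cancel, and the rest of $\log f_{q_j}$ is affine in $y$. The right-hand side is thus $-mh(q)+P_q\phi$ for some $\phi\in\cH$. Hence $\Psi_\pi=-m(h-\mathcal Ih)$.

Put $\ell(q)=(1-q)\log(1-q)$, so that $-h(q)=\ell(q)+\ell(1-q)$. By symmetry between successes and failures, it suffices to prove $\cD_j\ell>0$ for every true mixture. We use the identity
\[
\ell''(q)=\frac1{1-q}=(m-1)\int_0^1\{q+z(1-q)\}^{m-2}dz+\sum_{N>m}q^{N-2}.
\]
Since $1,y\in\cH$, the functional $\cD_j$ annihilates affine functions. It is therefore a continuous linear functional of the second derivative on a compact subinterval of $(0,1)$ containing the atoms. It follows that
\begin{equation}\label{eq:decomp}
\cD_j\ell=\int_0^1\frac{\cD_j[\{q+z(1-q)\}^m]}{m(1-z)^2}\,dz+\sum_{N>m}\frac{\cD_j[q^N]}{N(N-1)} .
\end{equation}
We show that the integrand and all the summands are positive.

\medskip\noindent\emph{Step 2 (two facts about signs).}
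An alternating subsequence is one whose terms are nonzero and alternate in sign. Call a sequence \emph{admissible} if it has no alternating subsequence of length $2K_0+1$ ending in a negative term.

(a) \emph{Let $\zeta(q)=\sum_{y=0}^Nc_yq^y(1-q)^{N-y}$ be nonzero, with $c$ admissible and $J\zeta=0$. Then $\zeta''(q_j)>0$ for all $j$.}

An admissible sequence has at most $2K_0$ sign changes. If it has exactly that many, its last nonzero term is positive. By Descartes' rule in the variable $q/(1-q)$, the number of zeros of $\zeta$ in $(0,1)$, counted with multiplicity, is at most the number of sign changes. The atoms already account for $2K_0$ zeros. So these zeros are exactly double, there are no others, and $\zeta$ is positive near $q=1$. This proves (a).

(b) \emph{Let $(\tau c)_y=c_{y+1}$ and $\mathcal A=\prod_l(\tau-o_l)^2$. If $(\mathcal Ac)_y\ge0$ for $0\le y\le m-2K_0$, then $(c_0,\dots,c_m)$ is admissible.}

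Between two successive terms of an alternating subsequence of $c_y/o_l^y$, some increment has the sign of the later term. The increments have the signs of $(\tau-o_l)c$. Thus each factor of $\mathcal A$ turns an alternating subsequence into one that is shorter by one term and has the same final sign. A forbidden subsequence would leave a negative term in $\mathcal Ac$. This proves (b).

\medskip\noindent\emph{Step 3 (the integrand).}
Write $\nu_y=f_*(y)/\binom my=\sum_l\pi_l(1-q_l)^mo_l^y>0$. For $\phi\in\cH$, the sequence $\nu_y\phi(y)$ is a linear combination of the sequences $o_l^y$ and $yo_l^y$. Hence $\mathcal A(\nu\phi)=0$.

For $0<z<1$ we have $\{q+z(1-q)\}^m=P_qz^{m-Y}$. Its interpolation residual is $P_qc$, where $c_y=z^{m-y}-\phi(y)$ for some $\phi\in\cH$. Now
\[
\{\mathcal A(\nu c)\}_y=z^m\sum_l\pi_l(1-q_l)^m(o_l/z)^y\prod_i(o_l/z-o_i)^2>0,
\]
because the largest $o_l/z$ exceeds every $o_i$. By (b), $c$ is nonzero and admissible. By (a), the integrand in \eqref{eq:decomp} is positive.

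\medskip\noindent\emph{Step 4 (the summands).}
For $N>m$, the interpolation residual of $q^N$ is $q^N-P_q\phi$ for some $\phi\in\cH$. It is nonzero because $P_q\phi$ has degree at most $m$. By (b), both $\phi$ and $-\phi$ are admissible, so $\phi$ has at most $2K_0-1$ sign changes.

Express $-P_q\phi$ in the basis $q^y(1-q)^{N-y}$ by multiplying it repeatedly by $q+(1-q)$. Each multiplication replaces the coefficients $c_y$ by $c_y+c_{y-1}$, which does not increase the number of sign changes. The resulting sequence is therefore admissible. Adding $q^N$ only increases its last term, and this cannot create an alternating subsequence ending in a negative term. By (a), $\cD_j[q^N]>0$. This proves the theorem for $X=1$.

\medskip\noindent\emph{Step 5 (zero slopes).}
Suppose covariates are present and $\beta_j=(b_j,0,\dots,0)^\top$. Let $\Psi^{(1)}$ be the function $\Psi_\pi$ of the intercept-only model, on the logit scale. Then $\beta\mapsto\E\Psi^{(1)}(X^\top\beta)$ has the form required in Definition~\ref{def:M} and satisfies \eqref{eq:interp}. By uniqueness it equals $\Psi_\pi$, and $M_j(\pi)=(\Psi^{(1)})''(b_j)\,\E[XX^\top]\succ0$. \qed

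\subsection{Proof of Corollary~\ref{cor:order}}

Part 1 follows from Theorems~\ref{thm:seats}, \ref{thm:criterion} and~\ref{thm:universal}. For part 2, the allocation $(2,K-2)$ is the unique optimum at $\pi_1=2/K$, and hence also for $\pi_1$ slightly below $2/K$. For such a weight, class 1 is duplicated and $\eta>0$. By Theorem~\ref{thm:gap}, $M_1(\kappa)<0$ for small $\rho$. This persists in a neighborhood of the true parameter, and part 2 of Theorem~\ref{thm:criterion} applies. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

By \eqref{eq:limit}, $M_j(\pi)\to\nabla^2\Psi_0(0)$. In the limit, $Y\sim\Bin(m,1/2)$ is independent of $X$. Let $h_i(y)=F_y^{(i)}(0)/F_y(0)$, with $F_y$ as in Lemma~\ref{lem:indep}. The span of $T_0$ is generated by $1$, $h_3U^3$, and the entries of $h_1X$ and $h_2UX$.

Under $y\mapsto m-y$, the function $h_2$ is even and $h_1,h_3$ are odd. Also $\E h_2=0$. Hence only the part $h_2U\,b^\top X$ of $\phi_0$ contributes to the Hessian, and
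\[
\nabla^2\Psi_0(0)=\frac m4\E[XX^\top]+\E[h_2^2]\,\E[U(b^\top X)XX^\top].
\]
The condition $J_0\Psi_0=0$ includes $\nabla^2\Psi_0(0)e=0$. The matrix $\E[U^2XX^\top]$ is diagonal with middle entry $1/5$, and $\E[UX]=(0,1/3,0)^\top$. Thus $\E[h_2^2]\,b=-(m/4)(0,5/3,0)^\top$. The last diagonal entry of the Hessian is
\[
\frac m4\Bigl\{\E[U^4U'^2]-\frac53\E[U^6U'^2]\Bigr\}
=\frac m4\Bigl(\frac1{15}-\frac5{63}\Bigr)=-\frac m{315},
\]
as claimed. \qed

\end{document}
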